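\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\noindent{\large\bf On the limits of identification by maxima of\\ max-independent or $k$-wise independent random variables}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:}\\
Prakasa Rao (2024) studied identification of the common distribution $F$ of $Z_1,Z_2$ from the distribution of $(\max(X,aZ_1,bZ_2),\max(Y,cZ_1,dZ_2))$, where $a,b,c,d$ are known positive constants and $X,Y,Z_1,Z_2$ are max-independent with a given generator. We find how much is lost when the generator is not given, for variables with smooth positive densities on $(0,\infty)$. The supremum of the Kolmogorov distance between two indistinguishable choices of $F$ is exactly $4/(3\sqrt3)$ if $ad=bc$, and it equals $1$ if and only if $(a-b)(c-d)<0$. With $n$ equally weighted common components and $k$-wise independence, $2\le k\le n+1$, the supremum is $1-k/(2n)+O(\sqrt{k\log k}/n)$. Up to this error term, the top fraction $k/(2n)$ of the distribution is nearly determined and the rest can be changed freely.

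\head{Keywords:}\\
Kotlarski's lemma; Partial identification; Max-independent; $k$-wise independent; Maxima; Krawtchouk polynomials.

\head{MSC 2020: Primary 62E10; Secondary 60E15}

\section{Introduction}

Suppose that we observe the two maxima
\begin{equation}\label{UV}
U=\max(X,a_1Z_1,\dots,a_nZ_n),\qquad V=\max(Y,c_1Z_1,\dots,c_nZ_n),
\end{equation}
where the weights $a_i,c_i$ are known and positive and each $Z_i$ has distribution function $F$. How much independence is needed to recover $F$ from the distribution of $(U,V)$? Kotlarski (1978) showed that, for $n=1$ and a common support, full independence is enough. Prakasa Rao (2024) considered $n=2$ and weakened independence to max-independence. His argument compares two collections with the same generator, so the dependence is treated as known. We show that this knowledge cannot be dispensed with, and we measure what remains without it.

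For competing risks with unrestricted dependence, Tsiatis (1975) proved non-identifiability, and Peterson (1976) and Bedford and Meilijson (1997) described the possible marginals. Those results do not settle our question, because a max-independent collection becomes independent when any one member is removed. Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011) bounded the probability of an intersection of $k$-wise independent events. We use some of their ideas, but we have to match two entire bivariate distributions.

Section 2 gives necessary conditions for two distributions to be indistinguishable under max-independence, for every $n$ and all positive weights. In strict form these conditions are sufficient, provided the two distributions agree near $0$ and $\infty$. For $n=2$ they lead to the sharp constant $4/(3\sqrt3)=0.7698\ldots$ when the weights in $U$ and $V$ are proportional. The constant stays the same if one of the two competing models must be fully independent. Section 3 treats equal weights under $k$-wise independence. There the worst-case ambiguity decreases linearly in $k$, to about $1/2$ at $k=n+1$ when $n$ is large, and then drops to $0$ at $k=n+2$.

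\section{Limits of identifiability for max-independent random variables}

Call a distribution function {\it regular} if it vanishes on $(-\infty,0]$ and is $C^\infty$ with positive derivative on $(0,\infty)$. A {\it model for $F$} is a joint distribution of $(X,Y,Z_1,\dots,Z_n)$ with regular marginals in which every $Z_i$ has distribution function $F$. We write $f=F'$. Two models are {\it equivalent} if they give the same distribution to the vector \eqref{UV}. A star marks the quantities belonging to a second distribution function $F^*$ or to its model.

\head{Definition:} (Prakasa Rao (2023, 2024)) A model is {\it max-independent} if its joint distribution function is the product of its marginal distribution functions and a function $\beta$, the {\it generator}, which has values in $(0,1]$ and tends to $1$ when any one argument tends to $\infty$.

\medskip
In such a model any $n+1$ of the $n+2$ variables are independent. For $p\in(0,1)^N$ and $S\subset\{1,\dots,N\}$, put
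$$\rho_S=\prod_{j\in S}\frac{1-p_j}{p_j},\qquad \ell(p)=1-\min_{|S|\ {\rm even}}\rho_S,\qquad u(p)=1+\min_{|S|\ {\rm odd}}\rho_S .$$
Here $\rho_\emptyset=1$ and an empty minimum is $\infty$, so that $0\le\ell<1<u\le\infty$. Deleting coordinates of $p$ can only widen $[\ell(p),u(p)]$. The next lemma is known (cf.\ Natarajan, Ramachandra and Tan (2023)).

\head{Lemma 2.1:} Suppose that $N$ events have probabilities $p_1,\dots,p_N$, that any $N-1$ of them are independent, and that their intersection has probability $\beta\prod p_j$. Then $\ell(p)\le\beta\le u(p)$.

\head{Proof:} Write the probability that exactly the events indexed by $S$ fail as $(\rho_S+D_S)\prod p_j$. Independence of the events other than the $j$th gives $D_S+D_{S\cup\{j\}}=0$ for $j\notin S$. Hence $D_S=(-1)^{|S|}(\beta-1)$, and the bounds follow from $\rho_S+D_S\ge0$. \done

\medskip
For $s,t>0$ and a regular $F$, let
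$$m_i=\min\Big(\frac s{a_i},\frac t{c_i}\Big),\qquad M_i=\max\Big(\frac s{a_i},\frac t{c_i}\Big),\qquad T=\{i:m_i=M_i\},$$
$$p_i=F(m_i),\qquad \gamma_i=\frac{f(m_i)}{a_ip_i},\qquad W=\prod_{i=1}^n\frac1{F(M_i)} .$$
The set $T$ is empty except on finitely many rays. Let $p^{(i)}$ be the vector $p=(p_1,\dots,p_n)$ with $p_i$ deleted. Define the open intervals
$$I=\big(W\ell(p),\,W\big),\qquad J=\Big(W\sum_{i\in T}\gamma_i\,\ell(p^{(i)}),\ W\sum_{i\in T}\gamma_i\,u(p^{(i)})\Big).$$
In the following theorem, conditions involving $J$ refer to all $(s,t)$ with $T\ne\emptyset$, and those involving $I$ or $\ell(p)$ refer to all $s,t>0$.

\head{Theorem 2.1:} Let $F$ and $F^*$ be regular.
\begin{itemize}
\item[(i)] If $F$ and $F^*$ have equivalent max-independent models, then the closures of $I$ and $I^*$ meet, and so do the closures of $J$ and $J^*$.
\item[(ii)] Suppose that $F=F^*$ outside a compact subset of $(0,\infty)$. If $I$ meets $I^*$ and $J$ meets $J^*$, then $F$ and $F^*$ have equivalent max-independent models with positive joint densities.
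\item[(iii)] Suppose that $F\le F^*$, with equality outside a compact subset of $(0,\infty)$. If $W^*>W\ell(p)$ and $W^*\sum_{i\in T}\gamma_i^*\in J$, then the conclusion of (ii) holds with an independent model for $F^*$.
\end{itemize}

\noindent{\bf Proof:} Let $G$ be the distribution function of $(U,V)$, with marginals $G_U,G_V$. In a max-independent model $G_U(s)=F_X(s)\prod F(s/a_i)$ and $G_V(t)=F_Y(t)\prod F(t/c_i)$. Therefore
\begin{equation}\label{ratio}
\frac{G(s,t)}{G_U(s)G_V(t)}=W\beta(s,t,m_1,\dots,m_n),
\end{equation}
which lies in the closure of $I$ by Lemma 2.1.

Next fix a ray on which $T\neq\emptyset$. The variables are continuous and pairwise independent. So, up to a null event, $(U,V)$ falls on this ray exactly when a single $Z_i$ with $i\in T$ attains both maxima. The mass on the ray therefore has the following density with respect to $s$:
$$\sum_{i\in T}\frac{f(m_i)}{a_i}\,P\big(X\le s,\ Y\le t,\ Z_j\le m_j\ (j\ne i)\mid Z_i=m_i\big).$$
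Given $Z_i$, any $n$ of the other $n+1$ variables are independent and keep their marginals. By Lemma 2.1, this density divided by $G_U(s)G_V(t)$ lies in the closure of $J$ for almost every $s$. Both ratios are the same in equivalent models, and the endpoints of $J,J^*$ are continuous along the ray. This proves (i). We prove (ii) and (iii) together.

\step{Step 1: A class of models.} Call a bounded Borel function $h$ on $(0,\infty)^n$ {\it admissible} for $F$ if $\sup h<1$, its integral against $dF$ in any one variable is zero, and
$$\Delta(z)=\int_0^{z_1}\!\!\cdots\int_0^{z_n}h\;dF\cdots dF\ge0\quad\mbox{for all }z.$$
The admissible functions form a convex set containing $0$. Let $h_{s,t}$, $(s,t)\in[0,\infty)^2$, be admissible functions which depend smoothly on $(s,t)$ in the supremum norm and vanish when $\max(s,t)$ is large. Put
$$F_X(x)=e^{-L/x}\prod F^*(x/a_i),\qquad F_Y(y)=e^{-L/y}\prod F^*(y/c_i).$$
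The function $F_X(x)F_Y(y)[\prod F(z_i)-\Delta_{x,y}(z)]$ is the distribution function of the signed measure whose density with respect to $dF_X\,dF_Y\,dF\cdots dF$ is
$$1-\Big(1+\frac{F_X(x)}{F_X'(x)}\,\partial_x\Big)\Big(1+\frac{F_Y(y)}{F_Y'(y)}\,\partial_y\Big)h_{x,y}(z).$$
By compactness, $1-h$ is bounded away from $0$ and the derivatives occurring here are bounded. Also $F_X/F_X'\le x^2/L$ and $F_Y/F_Y'\le y^2/L$. The density is thus positive for large $L$. We obtain a max-independent model for $F$ with generator $1-\Delta_{x,y}(z)/\prod F(z_i)$, extended by $1$ outside the positive orthant. In this model the ratio \eqref{ratio} equals
\begin{equation}\label{Psi}
\Psi=\frac{\prod F(m_i)-\Delta_{s,t}(m)}{\prod F(s/a_i)F(t/c_i)} .
\end{equation}

Interchanging $F$ and $F^*$, with the same large $L$, gives a model for $F^*$ with the same $G_U$ and $G_V$. It remains to find families $h,h^*$ with $\Psi=\Psi^*$ for all $s,t>0$, and with $h^*=0$ in case (iii). This equation is affine in $(h,h^*)$, and admissibility is a convex condition. By a smooth partition of unity, it suffices to solve the equation near each point of $[0,\infty)^2$, using the zero solution near infinity.

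\step{Step 2: Infinity and the axes.} If $\max(s,t)$ is large or small, then $W=W^*$ and we take $h=h^*=0$. Near any other point of an axis, $W$ and $W^*$ are smooth and all $p_i,p_i^*$ are less than $1/2$. For a smooth $R$ with $0<R\le W$, the function
$$h_{s,t}(z)=(1-R/W)\prod{\rm sgn}\big(\tfrac12-F(z_i)\big)$$
is admissible and gives $\Psi=R$. In case (ii) use the same small constant $R$ for both models. In case (iii) use $R=W^*$.

\step{Step 3: Interior points.} Fix $s_0,t_0>0$. In this step $T,p_i,\gamma_i,W,I,J$ denote their values at $(s_0,t_0)$. Near this point $m_i$ is smooth for $i\notin T$. For $i\in T$ we have $m_i=w/a_i$, where
\begin{equation}\label{w}
w=\min(s,\,s_0t/t_0).
\end{equation}
Let $R(s,t,w)$ be a smooth function of three variables with $R\in I$ and $\partial_wR\in J$ at $(s_0,t_0,s_0)$. If $T=\emptyset$, omit $w$ and the second condition. We construct a smooth admissible family such that $\Psi=R$ near $(s_0,t_0)$ when $w$ is given by \eqref{w}.

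At the base point, write
$$R=W(1-\theta^0),\qquad \partial_wR=W\sum_{i\in T}\gamma_i(1-\theta_i^0),$$
where
\begin{equation}\label{theta}
\ell(p)<1-\theta^0<1,\qquad \ell(p^{(i)})<1-\theta_i^0<u(p^{(i)}).
\end{equation}
Put $v_j=F(z_j)$. For small $\eps>0$ define two functions of $v_j$, each with integral zero over $(0,1)$:
$$g_j=\begin{cases}p_j/(p_j-\eps),&v_j<p_j-\eps,\\0,&|v_j-p_j|\le\eps,\\-p_j/(1-p_j-\eps),&v_j>p_j+\eps,\end{cases}\qquad
e_j=\begin{cases}1,&|v_j-p_j|\le\eps^2,\\-\eps/(1-\eps),&\eps^2<|v_j-p_j|\le\eps,\\0,&|v_j-p_j|>\eps.\end{cases}$$
Consider
$$h=\theta\prod_jg_j+\sum_{i\in T}\theta_i\,e_i\prod_{j\ne i}g_j .$$
The summands have disjoint supports. As $\eps\to0$, their nonzero limiting values are $(-1)^{|S|}\theta/\rho_S$ and, for $i\notin S$, $(-1)^{|S|}\theta_i/\rho_S$. By \eqref{theta} these are less than $1$ at $\theta=\theta^0$, $\theta_i=\theta_i^0$. The primitives $\hat g_j,\hat e_j$ vanishing at $0$ satisfy $\hat g_j\ge0$ and $|\hat e_j|\le\eps^2\hat g_j/p_j$. Hence
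$$\Delta\ge\Big(\theta-\eps^2\sum_{i\in T}|\theta_i|/p_i\Big)\prod_j\hat g_j .$$
Since $\theta^0>0$, we can fix $\eps$ so that $h$ is admissible for all $\theta,\theta_i$ near $\theta^0,\theta_i^0$.

For $(s,t)$ near $(s_0,t_0)$,
$$\Delta(m)=\Big(\theta+\sum_{i\in T}\theta_i\,\frac{F(w/a_i)-p_i}{p_i}\Big)\prod_jp_j .$$
Set $\theta_i=\theta_i^0+\omega$ and regard \eqref{Psi} as a smooth function of $(s,t,w)$, affine in $(\theta,\omega)$. We require that $\Psi-R$ vanish at $w=s$, and that
$$\int_0^1\partial_w(\Psi-R)\big(s,t,(1-y)s+ys_0t/t_0\big)\,dy=0 .$$
This is a linear system for $(\theta,\omega)$ with coefficients smooth in $(s,t)$. At $(s_0,t_0)$ it reads $W(\theta-\theta^0)=0$ and $\omega W\sum_{i\in T}\gamma_i=0$. It therefore has a smooth local solution close to $(\theta^0,0)$. For this solution $\Psi=R$ at both $w=s$ and $w=s_0t/t_0$, as required. If $T=\emptyset$, only $\theta$ and the first equation are needed.

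In case (ii), apply this construction to both $F$ and $F^*$ with $R=R_0+R_1(w-s_0)$, where $R_0\in I\cap I^*$ and $R_1\in J\cap J^*$ (with $R_1=0$ if $T=\emptyset$). In case (iii), apply it to $F$ with
$$R=\frac{\prod F^*(m_i)}{\prod F^*(s/a_i)F^*(t/c_i)},$$
which is $\Psi^*$ for $h^*=0$. At the base point $R=W^*$ and $\partial_wR=W^*\sum_{i\in T}\gamma_i^*$, so the construction applies whenever $W^*<W$.

\step{Step 4: Interior points with $W^*=W$ in case (iii).} Let $m^0,M^0$ be the values of $m,M$ at such a point. The function $\eta=F/F^*$ attains its maximum $1$ at every $M_i^0$. Thus $1-\eta=O(\eps^2)$ and $\eta'=O(\eps)$ within distance $2\eps$ of $M_i^0$.

Choose smooth functions $\varphi_i\ge0$ with compact support in $(0,\infty)$ and equal to $F$ near $m_i^0$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Put
$$\eta_i(z_i)=1-\chi\Big(\frac{z_i-m_i^0}{\eps}\Big)\Big[1-\eta\Big(\frac s{a_i}+\frac t{c_i}-z_i\Big)\Big],\qquad
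h_{s,t}(z)=\prod_i\frac{\varphi_i'(z_i)}{f(z_i)}-\prod_i\frac{(\varphi_i\eta_i)'(z_i)}{f(z_i)} .$$
For $(s,t)$ close enough to the point, $1-\eta_i$ and $\eta_i'$ are $O(\eps)$, so $h=O(\eps)$. Also $h$ integrates to zero in each variable, and $\Delta=(1-\prod\eta_i)\prod\varphi_i\ge0$. Hence $h$ is admissible for small $\eps$. Since $s/a_i+t/c_i-m_i=M_i$, near the point we have
$$\Psi=\prod\frac{\eta(M_i)}{F(M_i)}=\prod\frac1{F^*(M_i)}=\Psi^*.$$
This finishes the proof of (ii) and (iii). \done

\medskip
We now specialize to the maxima $\max(X,aZ_1,bZ_2)$ and $\max(Y,cZ_1,dZ_2)$ of Prakasa Rao (2024). Let $\delta$ be the supremum of $\sup_x|F(x)-F^*(x)|$ over all pairs $F,F^*$ with equivalent max-independent models.

\head{Theorem 2.2:} Let $n=2$ and let $(a_1,a_2,c_1,c_2)=(a,b,c,d)$ be positive.
\begin{itemize}
\item[(i)] If $ad=bc$, then $\delta=4/(3\sqrt3)$.
\item[(ii)] If $(a-b)(c-d)\ge0$, then $4/(3\sqrt3)\le\delta\le\sqrt{27/32}$.
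\item[(iii)] If $(a-b)(c-d)<0$, then $\delta=1$.
\end{itemize}
These statements remain true if one of the two models is required to be independent.

\head{Proof:} Here $\ell(p)=\max(p_1+p_2-1,0)/(p_1p_2)$, which is nondecreasing in each $p_i$. Also $\ell(p^{(i)})=0$ and $u(p^{(i)})=1/p_{3-i}$.

\step{Upper bounds.} By symmetry it is enough to bound $F^*-F$, and to assume $a\ge b$ and $c\ge d$. At $(s,t)=(ax,cx)$ we have $m_1=M_1=x\le m_2\le M_2$. Theorem 2.1(i) gives $W^*\ge W\ell(p)$, and so
\begin{equation}\label{up}
F^*(x)^2\,\ell(p)\le F(x)F(M_2).
\end{equation}
For any $x$, monotonicity gives $\sup(F^*-F)\le\max(F^*(x),1-F(x))$. If we choose $F(x)=3/4$, then $\ell(p)\ge8/9$ and \eqref{up} gives $F^*(x)^2\le27/32$. This is the upper bound in (ii).

If $ad=bc$, then $M_2=m_2$, and we choose $x$ so that $p_1+p_2=4/3$. Then $1-F(x)\le2/3$, and \eqref{up} gives $F^*(x)^2\le3(p_1p_2)^2\le16/27$. This is the upper bound in (i).

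\step{The lower bound $4/(3\sqrt3)$.} The function $\Lambda_0(y)=\max(2y^{3/2}-y^2,0)$ has $\Lambda_0(1)=1$. On $(1,9/4)$ it increases, with slope less than $1$, to its maximum $27/16$. Given $\eps>0$ and $y_0>4$, there is a smooth $\Lambda$ on $[1,\infty)$, equal to the identity near $1$ and near $\infty$, such that
\begin{equation}\label{Lambda}
\Lambda_0(y)<\Lambda(y)\le y,\quad 0<\Lambda'(y)<\sqrt y\quad(y>1),\qquad \Lambda(y_0)<\frac{27}{16}+\eps .
\end{equation}
Indeed, on $(1,y_0]$ take $\Lambda'$ equal to $1$ near $1$, with $\max(3\sqrt y-2y,0)<\Lambda'\le1$, and close to this lower bound in $L^1$. Beyond $y_0$, use slopes in $(0,2)$ to rejoin the identity from below.

Let $F(x)=x^\alpha/(1+x^\alpha)$ with $\alpha>0$, and put $F^*=\Lambda(F^{-2})^{-1/2}$ and $\eta=F/F^*$. Both $F$ and $F^*$ are regular, and $F\le F^*$ with equality outside a compact subset of $(0,\infty)$. The other hypotheses of Theorem 2.1(iii) follow from
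\begin{equation}\label{two}
\eta(M_1)\eta(M_2)>\ell\big(F(M_1),F(M_2)\big),\qquad \eta(M_1)\eta(M_2)\,\frac{\gamma_i^*}{\gamma_i}<\frac1{p_{3-i}}\quad(i\in T).
\end{equation}
Note that $\gamma_i^*/\gamma_i=y\Lambda'(y)/\Lambda(y)$ at $y=p_i^{-2}$. So each side in \eqref{two} is a continuous function, not depending on $\alpha$, of the arguments $m_j^\alpha,M_j^\alpha$. When the arguments coincide, the two inequalities reduce to $\Lambda>\Lambda_0$ and $\Lambda'<\sqrt y$. When the arguments are all small or all large, the left sides equal $1$ and the inequalities again hold.

The ratio $M_1/M_2$ is bounded above and below by positive constants depending only on the weights. If $T\neq\emptyset$, the same is true of all ratios among $m_1,m_2,M_1,M_2$. The $\alpha$th powers of these ratios tend to $1$ uniformly as $\alpha\to0$. By compactness, \eqref{two} holds for all $s,t$ once $\alpha$ is small. At the point where $F=y_0^{-1/2}$, \eqref{Lambda} gives
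$$F^*-F>(27/16+\eps)^{-1/2}-y_0^{-1/2}.$$
Now let $\eps\to0$ and $y_0\to\infty$.

\step{The lower bound in (iii).} We may assume that $\kappa=\min(a/b,d/c)>1$. Then $m_{3-i}\le M_i/\kappa$ for $i=1,2$. Choose regular $F\le F^*$ which differ only on a compact subset $K$ of $(\sqrt\kappa,\kappa)$ and satisfy $\sup(F^*-F)>1-\eps$. Alter both in the same way on $(0,\sqrt\kappa)$, so that
$$F(1)<1-F(\kappa),\qquad F(1)\,\sup\frac{f^*F}{fF^*}<1 .$$
If some $M_i\in K$, then $p_1+p_2\le F(\kappa)+F(1)<1$ and $\ell(p)=0$. Otherwise $W^*=W$. In both cases $W^*>W\ell(p)$. For $i\in T$, either $m_i\notin K$ and $\gamma_i^*=\gamma_i$, or $m_i\in K$ and $p_{3-i}\le F(1)$. In both cases the second inequality of \eqref{two} holds. Theorem 2.1(iii) applies, and $\eps$ is arbitrary. \done

\medskip
By the triangle inequality, every estimator of $F$ has worst-case expected Kolmogorov error at least $\delta/2\ge0.384$ over the max-independent models, whatever the sample size. We have not determined the exact value of $\delta$ in case (ii) when $ad\ne bc$.

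\section{Limits of identifiability for $k$-wise independent random variables}

{\bf Definition:} A model is {\it $k$-wise independent} if any $k$ of the variables $X,Y,Z_1,\dots,Z_n$ are independent.

\medskip
Throughout this section $a_i=c_i=1$. If $k=n+2$, then $F$ is identified, since $F^n$ equals
$$\Gamma(t)=\frac{G_U(t)G_V(t)}{G(t,t)} .$$
For smaller $k$ we need two lemmas on the binomial distribution. Let $0<q<1$ and $p=1-q$, and for $x=0,\dots,n$ put
$$b_x=\binom nxq^xp^{n-x},\qquad d_x=(n-x)q+xp,\qquad w_x=(n-x)q\,b_x .$$
Note that $w_x=(x+1)p\,b_{x+1}$ for $x<n$. Inner products and norms are those of $L^2(b)$.

We use the following standard facts about the orthonormal Krawtchouk polynomials $K_j$ (Koekoek, Lesky and Swarttouw (2010), Section 9.11). First,
\begin{equation}\label{rec}
K_j(0)^2=\frac{b_j}{b_0},\qquad xK_j=\alpha_{j+1}K_{j+1}+d_jK_j+\alpha_jK_{j-1},\qquad \alpha_j^2=j(n-j+1)pq .
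\end{equation}
Second, $K_j$ is an eigenfunction, with eigenvalue $-j$, of the birth and death generator with rates $(n-x)q$ and $xp$. Summation by parts then gives
\begin{equation}\label{dir}
\sum_{x<n}w_x\big(Q(x+1)-Q(x)\big)^2\le r\|Q\|^2\qquad\mbox{whenever }\deg Q\le r .
\end{equation}

The upper bound in the first lemma is Theorem 23 of Benjamini, Gurel-Gurevich and Peled (2012). The lower bound uses the same classical moment method.

\head{Lemma 3.1:} Suppose that $n$ events of probability $q$ are $(2r+1)$-wise independent, where $2r+1\le n$. Let $\tau=\sum_{j>r}b_j$. Then the probability $P_0$ that none of the events occurs satisfies
$$1-(r+2)\tau\le P_0/p^n\le(1-\tau)^{-1}.$$

\noindent{\bf Proof:} The projection of $1_{\{0\}}$ on the polynomials of degree at most $r$ is $Q=b_0\sum_{j\le r}K_j(0)K_j$. By \eqref{rec}, $Q(0)=1-\tau$, $\|Q\|^2=b_0(1-\tau)$ and
$$\langle xQ,Q\rangle=|\langle xQ,1_{\{0\}}-Q\rangle|=b_0|\alpha_{r+1}|\sqrt{b_rb_{r+1}}=b_0(r+1)p\,b_{r+1}\le b_0(r+1)\tau .$$
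On $\{0,\dots,n\}$ we have $(1-x)Q^2\le1_{\{0\}}\le Q^2/Q(0)^2$. The number of events that occur has the binomial moments up to order $2r+1$. Taking expectations proves both bounds. \done

\medskip
Benjamini, Gurel-Gurevich and Peled (2012, Theorem 27) showed that $n$ events of probability $q\le1/2$ which are $2r$-wise independent can have $P_0=0$ only if $nq>r$. When $1/q$ is a prime power, they obtained $P_0=0$ with $nq=O(r\log(1/q))$. We need a construction with $nq\sim r$. The next lemma provides one, the number of events having distribution $(1-h(x))b_x$. The idea of passing to the dual problem and comparing its optimal polynomial with a square is taken from Peled, Yadin and Yehudayoff (2011).

\head{Lemma 3.2:} Let $q\le1/2$ and $\lambda=nq\ge1$, and let $r$ be an integer with $1\le r\le\lambda-\sqrt{12\lambda\log(3\lambda)}$. Then there is a function $h:\{0,\dots,n\}\to[-1,1]$ with $h(0)=1$ which is orthogonal to all polynomials of degree at most $2r$.

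\head{Proof:} Since $2r<n$, the sum $S(R)=\sum_{x\ge1}b_x|R(x)|$ is a norm on these polynomials. By the Hahn--Banach theorem applied to $R\mapsto-b_0R(0)$, it suffices to show that $S(R)\ge b_0$ whenever $R(0)=1$.

Among the minimizers of $S$ under this constraint, choose $R$ with the most zeros $x_1<x_2<\cdots$ in $\{1,\dots,n\}$. There are $2r$ such zeros. Otherwise we could add $y\,x\prod(x-x_j)$ to $R$. The value of $S$ would be affine in $y$ near $0$, hence constant, until a new zero appeared.

Write $R=Q\tilde Q$, where
$$Q(x)=\prod_{j=1}^r(1-x/x_{2j-1}),\qquad \tilde Q(x)=\prod_{j=1}^r(1-x/x_{2j}).$$
Let $E=\{0,x_2,x_4,\dots,x_{2r}\}$, and let $Q_0$ equal $Q$ off $E$ and $0$ on $E$. With $y=1/x$ and $y_j=1/x_j$, we have
$$\frac{Q(x)}{\tilde Q(x)}=\prod_j\frac{y-y_{2j-1}}{y-y_{2j}}=1-\sum_j\frac{\sigma_j}{y-y_{2j}} .$$
By interlacing the $\sigma_j$ have one sign, and their sum is $\sum(y_{2j-1}-y_{2j})\in(0,1]$. For a positive integer $x\notin E$ we have $|y-y_{2j}|\ge1/(x(x+1))$, so that $|Q(x)|\le(x+1)^2|\tilde Q(x)|$. Therefore
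\begin{equation}\label{S}
\|Q_0/(x+1)\|^2\le S(R).
\end{equation}

We next show that $Q$ cannot concentrate on $E$. Put $D(g)=\sum b_xd_xg(x)^2$. Since $q\le1/2$, we have $D(g)\ge\lambda\|g\|^2$. Also $b_xd_x=w_x+w_{x-1}$, with $w_{-1}=0$. The set $E$ contains no two consecutive integers, so \eqref{dir} and the Cauchy--Schwarz inequality give
$$\Big(1-\frac r\lambda\Big)D(Q)\le2\sum_{x<n}w_xQ(x)Q(x+1)\le2\sqrt{D(Q)D(Q_0)} .$$
It follows that
$$D(Q_0)\ge\frac{(\lambda-r)^2}{4\lambda}\|Q\|^2\ge3\|Q\|^2 .$$

For $j\le r+1\le\lambda$ we have $|\alpha_j|\le\lambda$ and $d_j\le2\lambda$. Hence $\|xQ\|\le4\lambda\|Q\|$ by \eqref{rec}. Using $d_x\le\lambda+x$, \eqref{S} and the Cauchy--Schwarz inequality, we get
$$D(Q_0)\le5\lambda\|Q\|\,\|Q_0\|,\qquad \|Q_0\|^2\le\|(x+1)Q\|\sqrt{S(R)}\le5\lambda\|Q\|\sqrt{S(R)} .$$
Combining these bounds gives $S(R)\ge81(5\lambda)^{-6}\|Q\|^2\ge(3\lambda)^{-6}\|Q\|^2$. On the other hand, $1=Q(0)^2\le\|Q\|^2\sum_{j\le r}K_j(0)^2$. By \eqref{rec} and Chernoff's inequality,
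$$b_0\le\|Q\|^2\sum_{j\le r}b_j\le e^{-(\lambda-r)^2/(2\lambda)}\|Q\|^2\le(3\lambda)^{-6}\|Q\|^2 .$$
Thus $S(R)\ge b_0$. \done

\medskip
Let $\delta(n,k)$ be the supremum of $\sup_x|F(x)-F^*(x)|$ over all pairs with equivalent $k$-wise independent models.

\head{Theorem 3.1:} There is an absolute constant $C$ such that the following statements hold for $a_i=c_i=1$, $2\le k\le n+1$ and regular $F,F^*$.
\begin{itemize}
\item[(i)] Suppose that $F$ and $F^*$ have equivalent $k$-wise independent models. Let $v>0$ be such that $\eps=6(k+1)e^{-v^2/k}<1$. Then
$$|F(t)-F^*(t)|\le\frac\eps n\qquad\mbox{whenever}\quad 1-F(t)\le\frac{k/2-2-v}{n} .$$
\item[(ii)] Let $q=\min\{1/2,\,(k/2+C\sqrt{k\log k})/n\}$. Suppose that $F=F^*$ on $[t_0,\infty)$, where $F(t_0)=1-q$. Then $F$ and $F^*$ have equivalent $k$-wise independent models with positive joint densities, and these can be taken max-independent if $q=1/2$. If also $F/F^*$ is nondecreasing, then some $k$-wise independent model for $F$ is equivalent to an independent model for $F^*$.
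\item[(iii)] Uniformly in $n$ and $k$,
$$\delta(n,k)=1-\frac k{2n}+O\Big(\frac{\sqrt{k\log k}}{n}\Big).$$
This remains true if one of the two models is required to be independent.
\end{itemize}

\noindent{\bf Proof:} (i) We may assume that $k/2-2-v>0$. Put $r=\lfloor(k-3)/2\rfloor$, so that $2r+1\le k-2$ and $k/2-1\le r+1\le(k-1)/2$. Writing $E_t=\{\max Z_i\le t\}$, we have
$$\Gamma(t)=\frac{P(E_t\mid X\le t)\,P(E_t\mid Y\le t)}{P(E_t\mid X\le t,Y\le t)} .$$
Under each of the three conditions, the events $\{Z_i>t\}$ are $(2r+1)$-wise independent and have probability $1-F(t)$. Suppose that
\begin{equation}\label{range}
n(1-F(t))\le k/2-1-v .
\end{equation}
Chernoff's inequality gives $\tau\le e^{-v^2/(2r+2)}\le e^{-v^2/k}$ in Lemma 3.1, so $(r+2)\tau\le\eps/12$. The logarithm of each conditional probability is then within $\eps/6$ of $n\log F(t)$. Hence $|\log\Gamma(t)-n\log F(t)|\le\eps/2$.

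Since $\Gamma=\Gamma^*$, it follows that $n|F(t)-F^*(t)|\le\eps$ wherever both $F$ and $F^*$ satisfy \eqref{range}. Now let $t$ be as in (i). If $F^*$ violated \eqref{range} at $t$, it would satisfy \eqref{range} with equality at some $t'>t$. This would give $1\le n(F(t')-F^*(t'))\le\eps$, which is impossible.

\medskip
(ii) Choose $C$ so large that $\lambda\ge k/2+C\sqrt{k\log k}$ implies $\lambda-\sqrt{12\lambda\log(3\lambda)}\ge k/2$ for all $k\ge2$. If $q<1/2$, take $h$ from Lemma 3.2 with $r=\lfloor k/2\rfloor$. If $q=1/2$, take $h(x)=(-1)^x$. In either case $h$ is orthogonal to the polynomials of degree at most $k-2$.

With $p=1-q$, define on $(0,t_0]$
$$B=(F/p)^n(F^*/p)^n,\qquad B^*=(F/p)^{2n},\qquad A=B\,(F/p)^n=B^*(F^*/p)^n .$$
On this interval let $F_X=F_Y=B/2$ and $F_X^*=F_Y^*=B^*/2$. Continue all four beyond $t_0$ by the same function, so that they become regular.

We first represent an independent vector $\zeta=(X,Y,Z_1,\dots,Z_n)$ with the unstarred marginals. Take independent vectors $\xi,\zeta^-,\zeta^+$, each with independent coordinates. The variable $\xi_j$ has the distribution of $1\{\zeta_j>t_0\}$. The variables $\zeta_j^-$ and $\zeta_j^+$ have the distributions of $\zeta_j$ given $\zeta_j\le t_0$ and given $\zeta_j>t_0$. Set $\zeta_j=\zeta_j^-$ if $\xi_j=0$, and $\zeta_j=\zeta_j^+$ otherwise. The distribution of $(\xi,\zeta^+)$ is the same in the starred construction.

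Let $(U^-,V^-)$ be the maxima \eqref{UV} formed from $\zeta^-$, and let $\pi$ be their distribution. It is symmetric and has distribution function $A(s)B(t)$ for $s\le t\le t_0$. So $\pi$ has planar density $A'(s)B'(t)$ on $\{s<t\}$, and density $nABf/F$ with respect to $s$ on the diagonal. In particular, $\pi$ and $\pi^*$ have the same marginals and are mutually absolutely continuous.

Let $\mu$ be a nonnegative measure with $\mu\le2\pi$ and $\mu\le2\pi^*$. Put
$$g=1-\frac{d\mu}{d\pi}(U^-,V^-),\qquad H(\xi)=(-1)^{\xi_X+\xi_Y}\,h(\xi_{Z_1}+\dots+\xi_{Z_n}).$$
Our model for $F$ is the distribution of $\zeta$ after the underlying probability is multiplied by the weight $1-H(\xi)g\ge0$. The model for $F^*$ is defined in the same way, with the same $H$ and $\mu$.

The function $H$ is orthogonal to every function of $k$ coordinates of $\xi$. This is clear if $\xi_X$ or $\xi_Y$ is omitted, since these are fair bits. Otherwise at most $k-2$ of the $\xi_{Z_i}$ occur, and the conditional expectation of a function of these, given $\sum\xi_{Z_i}$, is a polynomial of degree at most $k-2$. Conditioning on $(\zeta^-,\zeta^+)$ now shows that the weight has mean $1$ and does not change the distribution of any $k$ coordinates of $\zeta$. Both models are therefore $k$-wise independent with the prescribed marginals.

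To prove equivalence, fix a value $e$ of $\xi$. The weight turns the distribution of $(U^-,V^-)$ into the measure $\pi-H(e)(\pi-\mu)$ and leaves $\zeta^+$ independent of this pair. If $e=0$, then $(U,V)=(U^-,V^-)$ and this measure is $\mu$ in both models. If $e\ne0$, then $(U,V)$ is a function of $(\zeta^+,U^-)$ or a function of $(\zeta^+,V^-)$. Only a marginal of the measure then matters, and the marginals agree in the two models. Hence the models are equivalent.

Take $\mu=\min(\pi,\pi^*)$. Then $0\le g<1$ almost surely, so the weight and the joint density are positive. If $q=1/2$, the joint distribution function of $\zeta$ at $x$ is the product of the marginals minus
$$2^{-n-2}\,{\rm E}\Big[g\prod_j\big(1\{\zeta_j^-\le x_j\}-1\{\zeta_j^+\le x_j\}\big)\Big].$$
This quantity is nonnegative because $\zeta_j^-<\zeta_j^+$, and it tends to $0$ when any $x_j\to\infty$. So the model is max-independent, and the same holds for $F^*$.

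Finally, suppose that $F/F^*$ is nondecreasing. Then $B^*\le B$, $f^*/F^*\le f/F$ and $(B^*)'=2nB^*f/F\le2B'$. The densities above show that $\pi^*\le2\pi$. We may therefore take $\mu=\pi^*$, which makes the starred weight equal to $1$.

\medskip
(iii) Apply (i), with $v^2=k\log(7k+7)$, to the pair $F,F^*$ in both orders. At each $t$, either $|F(t)-F^*(t)|\le1/n$ or both values are less than $1-(k/2-2-v)/n$. This gives the upper bound.

For the lower bound, take a regular $F^*$ with $F^*(t_0)=1-q$. Let $F=\eta F^*$, where $\eta$ is smooth and nondecreasing and rises from a small positive constant to $1$ in a short interval ending at $t_0$. Then $\sup(F^*-F)$ can be made arbitrarily close to $1-q$, and (ii) applies. \done

\medskip
For max-independence the dividing point is the median, and the error term can be sharpened.

\head{Corollary 3.1:} Let $a_i=c_i=1$ and $n\ge2$. The supremum $\delta$ of the Kolmogorov distance between distributions with equivalent max-independent models satisfies
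$$\frac12\le\delta\le\frac{2^{1/n}}{1+2^{-1/(n-1)}}=\frac12+O\Big(\frac1n\Big).$$

\noindent{\bf Proof:} For $k=n+1$ we have $q=1/2$ in Theorem 3.1(ii). So any two regular distribution functions which agree from a common median onwards have equivalent max-independent models. This gives the lower bound.

For the upper bound, choose $t$ with $F(t)=1/(1+2^{-1/(n-1)})$. At $s=t$, a set $S$ of even size at least $n-1$ has $\rho_S\le1/2$, so $\ell\ge1/2$. Theorem 2.1(i) gives $F^*(t)\le2^{1/n}F(t)$. The bound follows from $\sup(F^*-F)\le\max(F^*(t),1-F(t))$ and symmetry. \done

\head{References}
\begin{description}

\item Bedford, T., and Meilijson, I. 1997. A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other, {\it Annals of Statistics}, 25:1622--1645.

\item Benjamini, I., Gurel-Gurevich, O., and Peled, R. 2012. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

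\item Koekoek, R., Lesky, P.A., and Swarttouw, R.F. 2010. {\it Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Berlin: Springer.

\item Kotlarski, I. 1978. On some characterization in probability by using minima and maxima of random variables, {\it Aequationes Mathematicae}, 17:77--82.

\item Natarajan, K., Ramachandra, A.K., and Tan, C. 2023. Probability bounds for $n$ random events under $(n-1)$-wise independence, {\it Operations Research Letters}, 51:116--122.

\item Peled, R., Yadin, A., and Yehudayoff, A. 2011. The maximal probability that $k$-wise independent bits are all 1, {\it Random Structures and Algorithms}, 38:502--525.

\item Peterson, A.V. 1976. Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks, {\it Proc. Nat. Acad. Sci. USA}, 73:11--13.

\item Prakasa Rao, B.L.S. 2023. On some characterizations of probability distributions based on maxima or minima of some families of dependent random variables, {\it Jour. Indian Soc. Probab. and Statist.}

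\item Prakasa Rao, B.L.S. 2024. On a characterization of probability distribution based on maxima of independent or max-independent random variables. arXiv:2407.10111.

\item Tsiatis, A. 1975. A nonidentifiability aspect of the problem of competing risks, {\it Proc. Nat. Acad. Sci. USA}, 72:20--22.

\end{description}

\end{document}
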